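# Linearized Squares in Base p Have Bounded Sherali–Adams Rank Exactly When p ≥ 2 or p Is a Pisot Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui's NP-hardness proof for linear multiplicative programming linearizes the square of $px_1+\cdots+p^nx_n$, where $x\in\{0,1\}^n$. It takes $p$ so large that the linearized square dominates the true one. We ask which level of the Sherali–Adams hierarchy guarantees this domination for a fixed real base $p>1$. Level two suffices for all $n$ if and only if $p\ge3$, and level three if and only if $p\ge2$. For $1<p<2$, a level independent of $n$ suffices if and only if $p$ is a Pisot number. For Salem numbers in $(1,2)$ the required level is unbounded but $O(\log n)$. For all $p\in(1,2)$ outside a set of Hausdorff dimension zero it is $\Theta(n)$.

**Key words:** linear multiplicative programming, Sherali–Adams hierarchy, boolean quadric polytope, Pisot number, Bernoulli convolution.

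## 1. Introduction

The subject of this paper is the inequality

$$\text{(Q)}\qquad \sum_{i=1}^n\sum_{j=1}^n p^{i+j}y_{ij}\ \ge\ \Big(\sum_{i=1}^n p^ix_i\Big)^2,$$

where $p>1$ is real, $n\ge2$, and $y_{ij}=y_{ji}$ stands for the product of the 0–1 variables $x_i$ and $x_j$. The usual relaxation of these products is the McCormick system

$$y_{ii}=x_i,\qquad \max\{0,\,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}\quad(i\ne j).\tag{1}$$

Answering a question of Pardalos and Vavasis [15], Matsui [12] proved that minimizing a product of two positive variables over a polyhedron is NP-hard. His proof takes $p=n^{n^4}$ and shows that (Q) then holds strictly at the fractional vertices of his polytope. The phenomenon behind it is that linear constraints which do not mention $p$ can imply a convex quadratic constraint.

How small may the base be if (1) is strengthened? The standard strengthening is the Sherali–Adams hierarchy [16]. Its level $r$ has a variable for each product of at most $r$ of the $x_i$. It requires every product of at most $r$ factors $x_i$ or $1-x_i$ to be nonnegative after linearization. Level 2 is (1), and level 3 implies the triangle inequalities [14]. Let $r_p(n)$ be the least level $r\ge2$ that implies (Q).

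A simple example shows that level $r$ can work for all $n$ only if $p\ge(r+1)/(r-1)$. This suggests the thresholds $3,\,2,\,5/3,\,3/2,\ldots$. We prove that the first two are correct and that there are no further thresholds. Below 2, the answer depends on the arithmetic of $p$.

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. For a *Salem number*, the largest modulus of the other conjugates equals 1. Our results are as follows.

| Base | $r_p(n)$ |
|---|---|
| $p\ge3$ | $2$ |
| $2\le p<3$ | $3$ for large $n$ |
| $1<p<2$, Pisot | bounded, and at least $4$ for large $n$ |
| $1<p<2$, not Pisot | tends to infinity |
| $1<p<2$, Salem | tends to infinity, and is $O(\log n)$ |
| $1<p<2$, rational | $\Omega(\log n)$ |
| $1<p<2$, outside a set of Hausdorff dimension $0$ | $\Theta(n)$ |

Thus one fixed level handles the golden ratio $1.618\ldots$, whereas no fixed level handles $1.6$ or $1.99$. In the bounded cases, a bounded level even minimizes every polynomial of fixed degree in $\sum p^ix_i$ exactly. We do not determine the exact order of growth for any particular non-Pisot base below 2.

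Inequality (Q) is a Cauchy–Schwarz inequality for points of the hierarchy. For equal weights it is known to require a linear level; see Kaniewski, Lee and de Wolf [9]. Kothari and Lin [11] recently proved an approximate Cauchy–Schwarz inequality, whose additive error is tight for equal weights. We determine the geometric weights for which no error is needed at a bounded level.

Linearized binary expansions are used in integer quadratic programming [4]. Compact formulations for equally spaced points on a parabola are also known [2, 5], but they use specially designed auxiliary variables. Pisot numbers are known to govern the normalization of expansions by finite automata [3]. To our knowledge, they have not previously been connected with the rank of a linear programming hierarchy.

The arithmetic facts that we use are due to Garsia [7], Feng [6], Hochman [8], and Erdős and Kahane (see [17]). We will first prove two upper bounds and one lower bound for arbitrary weights.

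## 2. Preliminaries

We work with functions on the cube $\{0,1\}^n$. A *subcube* of codimension $k$ is obtained by fixing $k$ variables. Let $K_r$ be the cone generated by the indicator functions of the subcubes of codimension at most $r$.

A point of level $r$ is a linear functional $E$ on the functions of degree at most $r$, with $E1=1$ and $E\ge0$ on $K_r$. By Farkas' lemma, a function $f$ of degree at most $r$ satisfies $Ef\ge0$ at all such points if and only if $f\in K_r$.

We have $K_rK_s\subseteq K_{r+s}$. A nonnegative function of $r$ variables belongs to $K_r$, and a nonnegative affine function belongs to $K_1$. Summing over subcubes gives the following rule.

**(F)** Suppose that on every subcube obtained by fixing a given set of at most $k$ variables, $f$ is a product of two nonnegative affine functions. Then $f\in K_{k+2}$.

For positive weights $a=(a_1,\ldots,a_n)$, put

$$z=\sum_{i=1}^n a_ix_i,\qquad A_k=\sum_{1\le i\le k}a_i\quad(k\le n),$$

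so that $A_k=0$ for $k\le0$. We define two ranks.

* $r(a)$ is the least $r\ge2$ such that $(z-t)^2\in K_r$ for every real $t$. Equivalently, $Ez^2\ge(Ez)^2$ at every point of level $r$.
* $R(a)$ is the least $r\ge2$ such that $K_r$ contains every polynomial of degree at most two in $z$ that is nonnegative on the cube. Equivalently, $E\mapsto(Ez,Ez^2)$ maps level $r$ onto the polygon $\operatorname{conv}\{(z(x),z(x)^2)\}$.

Clearly $r(a)\le R(a)\le n$, and neither rank changes when the weights are permuted or scaled. For $a_i=p^i$ we have $r(a)=r_p(n)$, and we write $R_p(n)$ for $R(a)$.

The upper edge of the polygon is given by $z(A_n-z)\in K_2$. Each lower edge joins two consecutive values of $z$. Hence, to prove $R(a)\le r$, it is enough to show that for every real $t$,

$$(z-t)^2-\theta^2\in K_r,\qquad\text{where }\theta=\min_x|z(x)-t|.\tag{2}$$

We begin with rapidly growing weights. The second part of the proof uses the differencing operation of Karmarkar and Karp [10].

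**THEOREM 2.1.** *(a) Every solution of* (1) *satisfies*

$$\sum_{i,j}a_ia_jy_{ij}-\Big(\sum_i a_ix_i\Big)^2\ \ge\ \sum_k a_k(a_k-2A_{k-1})\,x_k(1-x_k).$$

*(b) If $a_k\ge A_{k-1}$ for all $k$, then $R(a)\le3$.*

*Proof.* (a) Put $c_{ij}=y_{ij}-x_ix_j$, so that $c_{kk}=x_k(1-x_k)$. For $j\ne k$, system (1) gives

$$c_{kj}\ge-x_kx_j,\qquad c_{kj}\ge-(1-x_k)(1-x_j).$$

Combining these with the multipliers $1-x_k$ and $x_k$ yields $c_{kj}\ge-c_{kk}$. Substitute this in $\sum_k\big(a_k^2c_{kk}+2\sum_{j<k}a_ka_jc_{kj}\big)$.

(b) Fix $t$. Put $s_0=1$, $s_i=2x_i-1$ and $T_k=\sum_{1\le i\le k}a_is_i$. For $k=n,\ldots,0$ we construct functions

$$F_k=\beta_k\sigma_k+T_k,\qquad \beta_k\ge0,\quad \sigma_k\in\{\pm s_0,\ldots,\pm s_n\}.$$

We start with $F_n=(A_n-2t)+T_n=2(z-t)$. Given $F_k$, name the two terms $\beta_k\sigma_k$ and $a_ks_k$ as $\alpha u$ and $\beta v$, where $\alpha=\max\{\beta_k,a_k\}$, $\beta=\min\{\beta_k,a_k\}$, and $u,v$ are the corresponding $\pm1$-valued functions. Define

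$$F_{k-1}=(\alpha-\beta)u+T_{k-1}.$$

Since $u^2=v^2=1$,

$$
\begin{aligned}
F_k^2-F_{k-1}^2&=2\beta(u+v)(\alpha u+T_{k-1})\\
&=2\beta(1+uv)\Big(\alpha-A_{k-1}+\sum_{1\le i<k}a_i(1+us_i)\Big).
\end{aligned}
$$

Here $\alpha\ge a_k\ge A_{k-1}$. The functions $1+uv$ and $(1+uv)(1+us_i)$ are nonnegative and depend on at most three variables. So $F_k^2-F_{k-1}^2\in K_3$.

Finally, $F_0^2=\beta_0^2$ is constant. Since $\beta_{k-1}=|\beta_k-a_k|$, the number $\beta_0$ has the form $|A_n-2t\pm a_n\pm\cdots\pm a_1|$. It is therefore a value of $2|z-t|$, and $\beta_0\ge2\theta$. Summing over $k$ gives (2) with $r=3$. ■

The next theorem allows the weights to grow slowly, and even to have many equal subset sums. It only forbids sums that are close without being equal.

**THEOREM 2.2.** *Let $w$ be a positive integer. Assume that for each $k\in\{1,\ldots,n\}$, every nonzero number $\sum_{i\ge k}\varepsilon_ia_i$ with $\varepsilon_i\in\{0,\pm1\}$ has absolute value at least $3A_{k-w}$. Then $R(a)\le3w+2$.*

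*Proof.* Fix $t$ and let $\theta$ be as in (2). We will use the following observation.

**(∗)** Let $c\ge0$. If an affine function $e$ satisfies $|e|\ge c$ on a subcube and varies by at most $c$ there, then it does not change sign there. So $e^2-c^2=(|e|-c)(|e|+c)$ is a product of two nonnegative affine functions on that subcube.

Put $L_k=\sum_{1\le i\le k}a_ix_i$ and $\tau_k=A_{k-2w}$. Let $H_k$ be the set of subset sums of $a_{k+1},\ldots,a_n$, with $H_n=\{0\}$. A *$k$-cell* is a subcube obtained by fixing the $x_i$ with $k-2w<i\le k$. On a $k$-cell, $L_k$ varies by $\tau_k$.

If $\tau_n\le\theta$, then (∗) applies to $z-t$ on every $n$-cell with $c=\theta$, and (F) gives (2). So assume $\tau_n>\theta$.

For each $k$ with $\tau_k>\theta$ we define a function $g_k$. Call a $k$-cell *near* if

$$|h+L_k(x)-t|<\tau_k$$

for some $h\in H_k$ and some $x$ in the cell, and *far* otherwise. On a far cell put $g_k=\tau_k^2$. On a near cell choose one such $h$, and put $e_k=h+L_k-t$ and $g_k=e_k^2$. Since $h+L_k(x)$ is always a value of $z$, on a near cell we have

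$$\theta\le|e_k|<2\tau_k.$$

We now descend from $(z-t)^2$ through $g_n,g_{n-w},g_{n-2w},\ldots$ to $\theta^2$.

*The first difference.* The function $(z-t)^2-g_n$ vanishes on near $n$-cells. On far $n$-cells, (∗) applies with $c=\tau_n$. So this function belongs to $K_{2w+2}$.

*The intermediate differences.* Let $l=k-w$ and suppose $\tau_l>\theta$. The hypothesis gives

$$\tau_k\ge a_{k-2w}\ge3\tau_l.$$

It also shows that distinct elements of $H_l$ differ by at least $3A_{l+1-w}\ge3\tau_k$.

Let $C$ be a subcube obtained by fixing the $x_i$ with $k-3w<i\le k$. It lies in one $k$-cell and in one $l$-cell.

Suppose the $k$-cell is far. On $C$ we have $g_l=e^2$, where $e$ is either $e_l$ or the constant $\tau_l$. In both cases $|e|<2\tau_l<\tau_k$. So $g_k-g_l=(\tau_k-e)(\tau_k+e)$ is a product of two nonnegative affine functions.

Suppose the $k$-cell is near. Since $x_{l+1},\ldots,x_k$ are fixed on $C$, we have $e_k=h'+L_l-t$ on $C$ for some $h'\in H_l$. There are two cases.

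* If the $l$-cell is near, then $e_k-e_l$ is a difference of two elements of $H_l$. Its absolute value is less than $2\tau_k+2\tau_l<3\tau_k$, so it is zero. Thus $g_k-g_l=0$ on $C$.
* If the $l$-cell is far, then $|e_k|\ge\tau_l$ on $C$, and $e_k$ varies by $\tau_l$ there. So (∗) applies to $g_k-g_l=e_k^2-\tau_l^2$.

By (F), $g_k-g_l\in K_{3w+2}$.

*The last difference.* Since $\tau_k=0$ for $k\le2w$, the descent reaches an index with $\tau_k>\theta\ge\tau_{k-w}$. Take $C$ as above. If its $k$-cell is far, then $g_k-\theta^2$ is a positive constant on $C$. If it is near, then $|e_k|\ge\theta$, and $e_k$ varies by $\tau_{k-w}\le\theta$ on $C$, so (∗) applies. Hence $g_k-\theta^2\in K_{3w+2}$.

Adding all the differences gives (2). ■

Our lower bound for general weights is in the spirit of block sensitivity [13].

**THEOREM 2.3.** *Let $\varepsilon^1,\ldots,\varepsilon^m\in\{0,\pm1\}^n$ have pairwise disjoint supports, and assume that $\delta_j=a\cdot\varepsilon^j>0$ for all $j$. Then*

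$$r(a)\ \ge\ \frac{(\delta_1+\cdots+\delta_m)^2}{\delta_1^2+\cdots+\delta_m^2}\ \ge\ m\,\frac{\min_j\delta_j}{\max_j\delta_j}.$$

*Proof.* Let $r=r(a)$. Define $x^0$ to be 1 at the coordinates where some $\varepsilon^j$ is $-1$, and 0 elsewhere. Then each $x^j=x^0+\varepsilon^j$ is a 0–1 vector.

A subcube of codimension at most $r$ that contains $x^0$ contains at least $m-r$ of the points $x^1,\ldots,x^m$. Consequently every $f\in K_r$ satisfies

$$\sum_{j=1}^m f(x^j)\ge(m-r)f(x^0).$$

For $f=(z-z(x^0)-s)^2$ this reads $\sum\delta_j^2-2s\sum\delta_j+rs^2\ge0$. Taking $s=\sum\delta_j/r$ gives the first inequality. The second follows from $\sum\delta_j^2\le(\max_j\delta_j)\sum\delta_j$. ■

## 3. Main Results

We first locate the two thresholds.

**THEOREM 3.1.** *Let $p>1$.*

*(a) $r_p(n)=2$ for all $n$ if and only if $p\ge3$.*

*(b) $r_p(n)\le3$ for all $n$ if and only if $p\ge2$. In that case $R_p(n)\le3$ as well.*

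*Proof.* We have $A_{k-1}<p^k/(p-1)$, so Theorem 2.1 gives both sufficiency statements. Theorem 2.3, applied to the $n$ unit vectors, gives

$$r_p(n)\ \ge\ \frac{p+1}{p-1}\cdot\frac{p^n-1}{p^n+1}.$$

For large $n$, the right side exceeds 2 when $p<3$, and exceeds 3 when $p<2$. ■

For $p\ge3$, Theorem 2.1(a) shows that (Q) is strict whenever $x$ is not a 0–1 vector. So the constant 3 can replace $n^{n^4}$ in Matsui's reduction of SET PARTITION to concave quadratic minimization.

We turn to bases below 2. Let $\mathcal P$ be the set of polynomials with coefficients in $\{0,\pm1\}$. Feng [6, Theorem 1.2], building on work of Akiyama and Komornik [1], proved the following.

**(A)** If $1<p<2$ is not a Pisot number, then $\{P(p):P\in\mathcal P\}$ is dense in $\mathbb R$.

**THEOREM 3.2.** *Let $1<p<2$.*

*(a) If $p$ is a Pisot number, then $R_p(n)$, and hence $r_p(n)$, is bounded.*

*(b) If $p$ is not a Pisot number, then $r_p(n)\to\infty$.*

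*(c) If $p$ is a Salem number, then $R_p(n)=O(\log n)$.*

*(d) If $p$ is rational, then $r_p(n)=\Omega(\log n)$.*

*Proof.* (a), (c) Let $\ell_n\le1$ be the least positive value of $|P(p)|$ over $P\in\mathcal P$ of degree less than $n$. A nonzero sum $\sum_{i=k}^n\varepsilon_ip^i$ has absolute value at least $p^k\ell_n$, while $A_{k-w}<p^{k-w+1}/(p-1)$. So Theorem 2.2 gives

$$R_p(n)\ \le\ 3\left\lceil\log_p\frac{3p}{(p-1)\ell_n}\right\rceil+2.\tag{3}$$

We bound $\ell_n$ by Garsia's argument [7]. Let $p_2,\ldots,p_d$ be the other conjugates of the algebraic integer $p$. If $P(p)\ne0$, then $P(p)P(p_2)\cdots P(p_d)$ is a nonzero integer.

In the Pisot case $|P(p_j)|\le1/(1-|p_j|)$, so $\ell_n\ge\prod_{j\ge2}(1-|p_j|)$. In the Salem case $|P(p_j)|\le n$, so $\ell_n\ge n^{1-d}$. Both claims now follow from (3).

(b) Given an integer $D\ge0$, use (A) to choose $P\in\mathcal P$ with $0<P(p)<p^{-D}$. Let $k$ be the integer with

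$$1\le p^kP(p)<p.\tag{4}$$

Then $k>D$. So $X^kP(X)\in\mathcal P$ involves only exponents greater than $D$, and its value at $p$ lies in $[1,p)$.

Start with $D=0$ and repeat, each time taking for $D$ the degree of the preceding polynomial. For any $m$, this produces $m$ coefficient vectors with disjoint supports and values in $[1,p)$. Theorem 2.3 gives $r_p(n)\ge m/2$ once $n$ is at least the last degree.

(d) Write $p=u/v$ in lowest terms, so that $v\ge2$. No nonzero member of $\mathcal P$ vanishes at $p$. Hence the $2^N$ subset sums of $1,p,\ldots,p^{N-1}$ are distinct. The closest two give a polynomial $P\in\mathcal P$ of degree less than $N$ with

$$v^{-N}\le P(p)\le\frac{p^N}{(p-1)(2^N-1)}.$$

Choose $k$ by (4). Since $p<2$, for large $N$ all exponents of $X^kP(X)$ lie in $[c_1N,c_2N]$, where $c_1,c_2>0$ depend only on $p$. Let $N$ run through the large powers of a fixed integer greater than $c_2/c_1$. This gives $\Omega(\log n)$ disjoint supports inside $\{1,\ldots,n\}$, and Theorem 2.3 applies. ■

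Pisot numbers in $(1,2)$ are irrational, but the same mechanism works for integer weights. Take the Fibonacci numbers $a_i=(\varphi^i-\psi^i)/\sqrt5$, where $\varphi,\psi=(1\pm\sqrt5)/2$. A nonzero sum $\sum_{i\ge k}\varepsilon_ia_i$ is an integer of the form

$$\big(\varphi^kP(\varphi)-\psi^kP(\psi)\big)/\sqrt5,\qquad P\in\mathcal P,\quad P(\varphi)\ne0.$$

Here $|P(\varphi)|$ is bounded away from zero and $|P(\psi)|$ is bounded. So the sum has absolute value $\Omega(\varphi^k)$. Since $A_k=O(\varphi^k)$, Theorem 2.2 bounds $R(a)$ independently of $n$.

The bounded cases extend to objectives of higher degree, convex or not.

**COROLLARY 3.3.** *Let $p\ge2$, or let $p$ be a Pisot number. There is a constant $R$, depending only on $p$, such that for all $n$ and all real polynomials $\phi$ of degree at most $d$, $d\ge1$, level $R\lceil d/2\rceil$ gives the exact minimum of $\phi(\sum p^ix_i)$ over $\{0,1\}^n$. For $p\ge2$ one may take $R=3$.*

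*Proof.* Let $R=\max_nR_p(n)$, and let $S$ be the set of values of $z$. It suffices to show that $\phi(z)\in K_{R\lceil d/2\rceil}$ whenever $\phi\ge0$ on $S$. The cone is closed, so we may assume $\phi>0$ on $S$.

Between two consecutive points of $S$, the polynomial has an even number of roots, counted with multiplicity. Pair these roots within each gap. Pair each nonreal root with its conjugate. Pair the remaining roots, which lie outside $\operatorname{conv}S$, arbitrarily, leaving at most one over.

This writes $\phi$ as a product of at most $\lceil d/2\rceil$ polynomials of degree at most two, each positive on $S$. Each factor, as a function of $x$, belongs to $K_R$. ■

It remains to treat a typical base. We need two more published facts. Write $\|y\|$ for the distance from $y$ to the nearest integer.

**(B)** (Erdős–Kahane; see [17, Proposition 2.2].) For every $q>1$ outside a set of Hausdorff dimension zero, there is $c>0$ such that $\sum_{j=0}^{N-1}\|\xi q^j\|^2\ge cN$ for all large $N$, uniformly in $\xi\in[1,q]$.

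**(C)** (Hochman [8, Theorems 1.7 and 1.8].) For each integer $m\ge2$, the set

$$\Lambda_m(p)=\Big\{\sum_{i\ge1,\ m\nmid i}x_ip^{-i}\ :\ x_i\in\{0,1\}\Big\}$$

has Hausdorff dimension $\min\{1,\frac{(m-1)\log2}{m\log p}\}$ for every $p>1$ outside a set of Hausdorff dimension zero.

Hochman's theorem applies because $\Lambda_m(p)$ is the attractor of the $2^{m-1}$ maps $y\mapsto p^{-m}y+\sum_{1\le i<m}x_ip^{-i}$. These maps are analytic in $p$, and distinct digit sequences give distinct power series in $1/p$.

The idea of applying (B) to every $m$-th digit and (C) to the other digits is due to Shmerkin [17], who used it to prove absolute continuity of Bernoulli convolutions. We use it to show that a smoothing estimate survives when an arbitrary small fraction of the digits is fixed.

**THEOREM 3.4.** *For every $p\in(1,2)$ outside a set of Hausdorff dimension zero, there is $\alpha>0$ such that $\alpha n<r_p(n)\le n$ for all large $n$.*

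*Proof.* Discard every $p$ for which, for some $m\ge2$, either (C) fails or (B) fails at $q=p^m$. The discarded set is a countable union of sets of dimension zero.

Fix a remaining $p$, and choose $m$ with $2^{m-1}\ge p^m$. Then $\Lambda_m(p)$ has dimension 1. After scaling and reversing the weights, we may take $z=\sum_{i=1}^np^{-i}x_i$. Put

$$q=p^m,\qquad B=\frac p{p-1},\qquad \eta=p^{-n},\qquad \delta=p^{-n/2}.$$

Throughout, $n$ is large and $C$ is a subcube of codimension exactly $r$. We will find $x$ and $t$ such that $z(x)$ is at least $\delta$ away from $t$, while every $C$ containing $x$ has a point whose value is within $B\eta$ of $t$.

*Step 1: the digits with index divisible by $m$.* Let $x_m,x_{2m},\ldots$ be an infinite sequence of independent fair bits, and put $V=\sum_{j\ge1}x_{mj}q^{-j}$. Let $\nu_C$ be the law of $V$ conditioned on the values that $C$ prescribes for these bits.

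We use the Fourier transform $\hat\nu(\omega)=\int e^{-2\pi\mathrm i\omega s}\,d\nu(s)$. Each free bit contributes a factor of modulus $|\cos\pi\omega q^{-j}|\le\exp(-\|\omega q^{-j}\|^2)$. At most $r$ bits are fixed, so

$$|\hat\nu_C(\omega)|\le\exp\Big(r-\sum_{j\ge1}\|\omega q^{-j}\|^2\Big).$$

If $|\omega|\ge p^{n/4}$, write $|\omega|=\xi q^N$ with $1\le\xi<q$. Then $N>n/(4m)-1$, and (B) gives $|\hat\nu_C(\omega)|\le e^{r-cN}$. If $|\omega|<p^{n/4}$, then $|e^{2\pi\mathrm i\omega\delta}-1|\le2\pi p^{-n/4}$. Hence there is $\kappa>0$, depending only on $p$ and $m$, such that

$$|\hat\nu_C(\omega)|\,|e^{2\pi\mathrm i\omega\delta}-1|\le e^{r-\kappa n}\qquad\text{for all }\omega,\ r\text{ and }C.\tag{5}$$

*Step 2: the other digits.* Let $I=\{1\le i\le n:m\nmid i\}$. Choose a maximal set $\mathcal X\subseteq\{0,1\}^I$ whose values $\sum_{i\in I}x_ip^{-i}$ are pairwise at least $\eta$ apart. Every point of $\Lambda_m(p)$ lies within $B\eta$ of one of these values. Lower box dimension is at least Hausdorff dimension, so $|\mathcal X|\eta\ge e^{-\kappa n}$ for large $n$.

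Choose $(x_i)_{i\in I}$ uniformly from $\mathcal X$ and $U$ uniformly from $[0,\eta)$, independently of each other and of the bits in Step 1. Put

$$Y=\sum_{i\in I}x_ip^{-i}+U,\qquad Z=Y+V,\qquad x=(x_1,\ldots,x_n).$$

The density of $Y$ is at most $1/(|\mathcal X|\eta)\le e^{\kappa n}$. Moreover,

$$0\le Z\le B,\qquad 0\le Z-z(x)\le B\eta.\tag{6}$$

Let $f_C$ and $\rho_C$ be the densities of the measures $\Pr[x\in C,\ Y\in\cdot\,]$ and $\Pr[x\in C,\ Z\in\cdot\,]$. The event $x\in C$ imposes separate conditions on the two independent groups of digits, so $\rho_C=f_C*\nu_C$.

Since $0\le f_C\le e^{\kappa n}$ and $\int f_C\le1$, the $L^2$ norm of $f_C$ is at most $e^{\kappa n/2}$. Plancherel's theorem and (5) give

$$\Big(\int|\rho_C(s+\delta)-\rho_C(s)|^2\,ds\Big)^{1/2}\le e^{r-\kappa n/2}.\tag{7}$$

*Step 3: the choice of $x$ and $t$.* Put $t=Z+\delta$. Call $C$ *bad* if $x\in C$ and $|z(x')-t|>B\eta$ for every $x'\in C$.

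Let $G$ be the set of $s\in[0,B]$ such that $s+\delta$ is more than $B\eta$ away from $z(C)$. By (6), $\rho_C(s+\delta)=0$ for almost every $s\in G$. The Cauchy–Schwarz inequality and (7) therefore give

$$\Pr[C\text{ is bad}]=\int_G\big(\rho_C(s)-\rho_C(s+\delta)\big)\,ds\le\sqrt B\,e^{r-\kappa n/2}.$$

Take $r=\lfloor\alpha n\rfloor$. Since $\binom nr\le(e/\alpha)^{\alpha n}$, we can choose $\alpha>0$ so small that, for large $n$,

$$2^r\binom nr\sqrt B\,e^{r-\kappa n/2}<1\qquad\text{and}\qquad B^2\binom nr<p^n.\tag{8}$$

There are $2^r\binom nr$ subcubes of codimension $r$. By the first inequality in (8), some outcome $(x,t)$ has no bad subcube. Fix such an outcome, and note that $t-z(x)\ge\delta$ by (6).

*Step 4: the contradiction.* Suppose $(z-t)^2\in K_r$. Splitting larger subcubes, we can write

$$(z-t)^2=\sum_C\lambda_C\mathbf 1_C,\qquad\lambda_C\ge0,$$

where every $C$ has codimension exactly $r$. If $x\in C$, then $C$ contains a point $x'$ with $|z(x')-t|\le B\eta$. Evaluating at $x'$ gives $\lambda_C\le B^2\eta^2$. Exactly $\binom nr$ of the subcubes contain $x$, so

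$$p^{-n}=\delta^2\le(z(x)-t)^2\le\binom nrB^2p^{-2n}.$$

This contradicts the second inequality in (8). Hence $r_p(n)>\alpha n$. ■

By Theorem 3.2, the exceptional set in Theorem 3.4 contains all Pisot and Salem numbers in $(1,2)$. The proof does not identify any particular base outside that set. For $p=3/2$, our bounds are $\Omega(\log n)$ and $n$, and the true order remains open.
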